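# Asymptotic Theory for Regularization: A Short Proof in the One-Dimensional Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Koistinen (1997) found the asymptotically optimal ridge parameter, and the reduction in risk it brings, for one-dimensional linear regression with a random design and a possibly misspecified model. We give a short, self-contained proof. The risk is differentiated before anything is expanded. A single estimate of the derivative, valid for all values of the parameter, then suffices: its sign locates the optimum and its integral gives the gain. The proof needs fewer moments than the original and improves the error term from $O(n^{-5/2})$ to $O(n^{-3})$, which is best possible.

## 1 INTRODUCTION

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real random variables. Ridge regression predicts $Y$ by $\hat w_n(k)X$, where $k\ge0$ is a deterministic regularization parameter and $\hat w_n(k)$ is the value of $b$ minimizing

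$$(1)\qquad \frac1n\sum_1^n (Y_i-bX_i)^2+kb^2 .$$

The regression of $Y$ on $X$ need not be linear, and the noise may depend on $X$. Write $r(b)=\mathbb E(Y-bX)^2$ for the prediction risk and $w$ for its minimizer. We judge $k$ by the expected excess risk

$$(2)\qquad J_n(k):=\mathbb E\,r(\hat w_n(k))-r(w).$$

The main theorem of (Koistinen, 1997), Proposition 4 there, describes the gain $J_n(0)-\inf J_n$ when $w\neq0$, in terms of an explicit constant $\alpha_1$. If $\alpha_1>0$, the gain is $\alpha_1^2w^2n^{-2}+O(n^{-5/2})$, and the choice $k=\alpha_1/n$ achieves it to this accuracy. Moreover, a second degree Taylor approximation to $J_n$ then has a unique minimizer, equal to $\alpha_1/n+O(n^{-2})$. If $\alpha_1\le0$, the gain is $O(n^{-5/2})$.

The difficulty is that the gain is far smaller than $J_n(0)$, which is typically of order $n^{-1}$. We avoid it by estimating $J_n'$, in which the part of the risk that does not depend on $k$ has already cancelled. Section 2 computes the derivative, and Section 3 estimates it and deduces the theorem. Only calculus and elementary inequalities are used.

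## 2 THE EXCESS RISK IN LINEAR REGRESSION

Following (Koistinen, 1997), normalize $\mathbb EX^2=1$. Then $w=\mathbb E[XY]$ and $r(b)-r(w)=(b-w)^2$. The variables

$$U:=X^2-1,\qquad V:=XY-wX^2$$

have mean zero. Let $\bar U$ and $\bar V$ be their sample averages, and put $S:=1+\bar U=\frac1n\sum_1^nX_i^2$. Our assumptions will make $S$ positive almost surely. The minimizer of (1) is $(wS+\bar V)/(S+k)$, so

$$(3)\qquad J_n(k)=\mathbb E\,h(\bar U,\bar V,k),\qquad h(u,v,k):=\frac{(v-kw)^2}{(1+u+k)^2}.$$

Differentiation gives

$$(4)\qquad \frac{\partial h}{\partial k}(\bar U,\bar V,k)=\frac{2(kw-\bar V)B}{(S+k)^3},\qquad B:=w+w\bar U+\bar V .$$

To see why (4) is a good starting point, suppose for a moment that $Y-wX$ is independent of $X$, with mean zero and variance $\sigma^2$. Given the inputs, (4) then has expectation $2S(kw^2-\sigma^2/n)/(S+k)^3$, a positive multiple of a linear function of $k$. We shall show that this remains nearly true for a misspecified model.

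## 3 THE OPTIMAL REGULARIZATION PARAMETER

Throughout this section $w\ne0$,

$$\alpha_1:=\frac{\mathbb EV^2-2w\,\mathbb E[UV]}{w^2},$$

and the following two conditions hold.

**Assumption 1** $\mathbb EX^{16}<\infty$ *and* $\mathbb EY^6<\infty$.

**Assumption 2** $c:=\mathbb E|X|^{-1/2}<\infty$.

Both follow from Koistinen's hypotheses. He takes moments of orders 20 and 8, and requires that $|X|$ be bounded away from zero or that $X$ have a density bounded near zero.

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $L:=\max(1,1/S)$. Every $O(\cdot)$ bound holds for all sufficiently large $n$, and neither its constant nor the threshold for $n$ depends on $k$. We begin with some standard moment bounds.

**Proposition 1** *We have $\|\bar U\|_8+\|\bar V\|_4=O(n^{-1/2})$, and $\|L\|_p=O(1)$ for each fixed $p\ge1$. The moment $\mathbb E[\bar U^i\bar V^j]$ is zero if $i+j=1$, equals $\mathbb E[U^iV^j]/n$ if $i+j=2$, and is $O(n^{-2})$ if $i+j$ is 3 or 4.*

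PROOF Assumption 1 and Hölder's inequality show that $\mathbb EU^8$ and $\mathbb EV^4$ are finite. Multiply out a product of $d$ averages, either $\bar U^8$ or $\bar U^i\bar V^j$ with $i+j\le4$. A term in which some sample index occurs exactly once has mean zero. There are $O(n^{\lfloor d/2\rfloor})$ other terms, each with mean $O(n^{-d})$. For $d=1$ there are none, and for $d=2$ they are the $n$ diagonal terms. This proves the claims about $\bar U$ and $\bar V$.

For $n\ge4p$, the arithmetic-geometric mean inequality, independence and Jensen's inequality give

$$\mathbb ES^{-p}\le\mathbb E\prod_1^n|X_i|^{-2p/n}=\big(\mathbb E|X|^{-2p/n}\big)^n\le c^{4p}.$$

Hence $\mathbb EL^p\le1+c^{4p}$. □

**Proposition 2** *For large $n$, the function $J_n$ is finite and continuously differentiable on $[0,\infty)$, and*

$$(5)\qquad \tfrac12(1+k)^3J_n'(k)=w^2\Big(k-\frac{\alpha_1}{n}\Big)+O\Big(\frac kn+\frac1{n^2}\Big),\qquad k\ge0 .$$

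PROOF On any bounded interval of $k$, both $h(\bar U,\bar V,k)$ and (4) are dominated by a multiple of $L^3(1+|\bar U|+|\bar V|)^2$. This is integrable for large $n$ by Proposition 1, so we may differentiate (3) under the expectation. With $s:=1/(1+k)$ we have $S+k=(1+k)(1+s\bar U)$, and therefore

$$(6)\qquad \tfrac12(1+k)^3J_n'(k)=\mathbb E\big[(kw-\bar V)\,B\,(1+s\bar U)^{-3}\big].$$

Since $1+\xi\ge1/L$ for every $\xi$ between $0$ and $\bar U$, Taylor's formula gives

$$(1+s\bar U)^{-3}=1-3s\bar U+6s^2\bar U^2+\rho,\qquad|\rho|\le10|\bar U|^3L^6 .$$

By Hölder's inequality, with $\frac14+\frac14+\frac38+\frac18=1$, the contribution of $\rho$ to (6) has absolute value at most

$$10\,\|kw-\bar V\|_4\,\|B\|_4\,\|\bar U\|_8^3\,\|L^6\|_8=O(kn^{-3/2}+n^{-2}).$$

For the remaining part, write

$$B(1-3s\bar U+6s^2\bar U^2)=w+\bar V+(1-3s)w\bar U+P,$$

where $P$ is a sum of monomials of degrees 2 and 3 in $(\bar U,\bar V)$, with coefficients bounded in $k$. Proposition 1 gives $\mathbb EP=O(n^{-1})$ and $\mathbb E[\bar VP]=O(n^{-2})$. Multiplying by $kw-\bar V$ and taking expectations thus yields

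$$kw^2-\frac{\mathbb EV^2+(1-3s)w\,\mathbb E[UV]}{n}+O\Big(\frac kn+\frac1{n^2}\Big).$$

As $1-3s=-2+3ks=-2+O(k)$, this is (5). □

We can now prove the theorem. One of its assertions concerns $T_2(u,v,k)$, the second degree Taylor polynomial of $h$ in $(u,v)$ at the origin. This polynomial plays no part in our treatment of $J_n$.

**Proposition 3** *Put $a_n:=\max(\alpha_1,0)/n$. The following statements hold for all sufficiently large $n$.*

*(a) The function $J_n$ attains its infimum on $[0,\infty)$, every minimizer equals $a_n+O(n^{-2})$, and*

$$(7)\qquad J_n(0)-J_n(a_n)=w^2a_n^2+O(n^{-3}),$$

$$(8)\qquad J_n(a_n)-\inf_{k\ge0}J_n(k)=O(n^{-4}).$$

*The gain $J_n(0)-\inf J_n$ is $\alpha_1^2w^2n^{-2}+O(n^{-3})$ if $\alpha_1>0$, is $O(n^{-4})$ if $\alpha_1=0$, and is exactly zero if $\alpha_1<0$.*

*(b) If $\alpha_1>0$, then $k\mapsto\mathbb E\,T_2(\bar U,\bar V,k)$ has a unique minimizer $k_n^*$ on $[0,\infty)$, and $k_n^*=\alpha_1/n+O(n^{-2})$.*

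PROOF (a) Let $x=k-\alpha_1/n$. The error in (5) is $O(|x|/n+n^{-2})$. Hence there is a constant $C$ such that, for large $n$, the derivative $J_n'(k)$ has the sign of $x$ whenever $|x|>Cn^{-2}$.

If $\alpha_1<0$, it follows that $J_n$ is strictly increasing on $[0,\infty)$ for large $n$, and all the claims hold. If $\alpha_1\ge0$, then $J_n$ decreases strictly for $k<a_n-Cn^{-2}$ and increases strictly for $k>a_n+Cn^{-2}$. Being continuous, it attains its infimum, and does so only within $Cn^{-2}$ of $a_n$. On the range $0\le k\le a_n+Cn^{-2}$, formula (5) becomes

$$J_n'(k)=2w^2(k-a_n)+O(n^{-2}).$$

Integration from $0$ to $a_n$ gives (7), and integration from $a_n$ to a minimizer gives (8).

(b) Put $t=k/(1+k)=1-s$, so that $h=(sv-tw)^2(1+su)^{-2}$. Then

$$(9)\qquad T_2=s^2v^2-2stwv(1-2su)+t^2w^2(1-2su+3s^2u^2).$$

Its expectation at $(\bar U,\bar V)$ is $f(t):=w^2t^2+q(t)/n$, where

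$$q(t):=(1-t)^2\big(\mathbb EV^2+4wt\,\mathbb E[UV]+3w^2t^2\,\mathbb EU^2\big)$$

is a fixed polynomial with $q'(0)=-2w^2\alpha_1$. For large $n$ we have $f''>0$ on $[0,1]$ and $f'(0)<0<f'(1)$. So $f$ has a unique minimizer $t_n$ on $[0,1]$, which is interior and satisfies $t_n=-q'(t_n)/(2w^2n)$. This equation gives first $t_n=O(n^{-1})$ and then $t_n=\alpha_1/n+O(n^{-2})$. The same expansion holds for $k_n^*=t_n/(1-t_n)$. □

The proof of the theorem is now complete. The following remarks compare the result with the original statement.

**Remark 1** The original displays $J_n(0)-\inf J_n$ and $J_n(0)-J_n(\alpha_1/n)$ as equal, while its proof identifies them only up to $O(n^{-3})$. Formula (8) sharpens that bound, and exact equality is false in general. For example, let $X^2$ take the values $1/2$ and $3/2$ with equal probability, and let $Y=X+\epsilon/X$ with $\epsilon$ an independent, symmetric random sign. Then $w=\alpha_1=1$ and $V=\epsilon$. By (4) and $\mathbb E\bar U=0$,

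$$J_n'(1/n)=\frac2n\,\mathbb E\Big[\bar U\big\{(1+\bar U+1/n)^{-3}-(1+1/n)^{-3}\big\}\Big]<0 .$$

Thus $\alpha_1/n$ is not a minimizer for any $n$.

**Remark 2** The error term in (7) cannot be improved. For $X=1$ and $Y=1+\epsilon$, with $\epsilon$ as above, $J_n(k)=(k^2+1/n)/(1+k)^2$. The minimizer is $1/n$, and the gain is $1/(n(n+1))=n^{-2}-n^{-3}+O(n^{-4})$.

**Remark 3** If $A=\mathbb EX^2\ne1$, apply the result to $X/\sqrt A$ with parameter $k/A$. In the original units the optimal parameter is $\max(\alpha_1,0)/(An)+O(n^{-2})$.

**Remark 4** We did not need the uniform approximation of $J_n$ by $\mathbb E\,T_2$ (Koistinen, 1997, Proposition 3), but it also follows quickly. Let $\rho_j$ be the remainder after $j$ terms of the Taylor expansion of $(1+s\bar U)^{-2}$, so that $|\rho_j|\le(j+1)|s\bar U|^jL^{j+2}$. By (9),

$$h-T_2=s^2\bar V^2\rho_1-2stw\bar V\rho_2+t^2w^2\rho_3 .$$

This is bounded in absolute value by a constant times $s^3L^5(|\bar U|+|\bar V|)^3$. Hölder's inequality and Proposition 1 give $J_n(k)-\mathbb E\,T_2=O(n^{-3/2}(1+k)^{-3})$, which implies the original bound $O(n^{-3/2}(1+k)^{-1})$.

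## 4 DISCUSSION

All the conclusions about the optimal parameter and the gain came from the estimate (5). That estimate required one Taylor expansion, of the scalar function $(1+x)^{-3}$, and one application of Hölder's inequality to its remainder.

The theorem, the constant $\alpha_1$ and the representation (3) are due to (Koistinen, 1997), whose proof sketch is the only earlier argument we know for the random design, misspecified case. It uses a limit theorem for inverse moments stated without proof, a two-variable expansion with a six-term remainder, and a perturbation series for a root of a cubic. It then needs a second expansion, in three variables, and a separate bound on the derivative. Its last step also uses the minimizer of $\mathbb E\,T_2$ in place of that of $J_n$. This requires further justification, since the uniform error bound of order $n^{-3/2}$ exceeds the gain. Here the two multivariate expansions and the derivative bound are replaced by (5), which also locates the true minimizers. Strict convexity replaces the perturbation series, and the inverse moments need only a one-line bound.

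Reading the benefit of ridge regression from the sign of a derivative goes back to (Hoerl and Kennard, 1970), for a fixed design and a correct model. In (Stephenson et al., 2021) the derivative of a cross-validation criterion is multiplied by a power of $1+k$ in order to locate its zeros, much as in (5). The counting and geometric mean arguments of Proposition 1 are standard. Our contribution is the uniform estimate (5) and the resulting proof.

For correctly specified models, optimal parameters were obtained by (Larsen and Hansen, 1994) for nonlinear networks, by (Dicker, 2016) for Gaussian designs, and by (Mu et al., 2021) for fixed designs. Misspecification is allowed in (Montiel Olea et al., 2026). There, however, the coefficient lies within $O(n^{-1/2})$ of the shrinkage target and the risk is approximated to order $n^{-1}$, so the gain studied here is not covered.

Like the original, our argument treats only a deterministic parameter. It does not apply as it stands when $k$ is selected from the training data.

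## References

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22(1):1–37.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67.

Koistinen, P. (1997). Asymptotic theory for regularization: One-dimensional linear case. In *Advances in Neural Information Processing Systems 10*. MIT Press.

Larsen, J. and Hansen, L. K. (1994). Generalization performance of regularized neural network models. In *Proc. of the 4th IEEE Workshop on Neural Networks for Signal Processing*, pages 42–51. IEEE Press.

Montiel Olea, J. L., Strong, R., Velez, A., Xu, Z., and Yu, H. (2026). A simple approximation to the distribution of the ridge regression estimator. arXiv:2608.02539.

Mu, B., Chen, T., and Ljung, L. (2021). On the asymptotic optimality of cross-validation based hyper-parameter estimators for regularized least squares regression problems. arXiv:2104.10471.

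Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.
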